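# The Mixing Time Of The Subgradient Langevin Algorithm: Exponential Lower Bounds For Strongly Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnston, Lytras, Makras and Sabanis showed that a one-sided Lipschitz condition can stand in for smoothness in error bounds for the unadjusted Langevin algorithm, over a dimension-free range of stepsizes $\lambda$. We show that it cannot do so for mixing, and we determine the size of the failure. Under their assumptions, the worst-case mixing time in dimension $d$ is $\exp\big(\Theta(\lambda d\log(2/\lambda))\big)$ for every admissible $\lambda\gtrsim d^{-1}\log^6 d$. It is polynomial at $\lambda=1/d$ and superpolynomial at $\lambda=(\log d)/d$. The lower bound holds for strongly convex potentials and at every temperature. It comes from an explicit convex function on which subgradient steps store one bit at many length scales and correct the errors caused by the noise. The same function shows that the logarithmic term in known privacy amplification bounds for non-smooth convex losses is necessary.

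## 1. Introduction

Let $\pi_\beta\propto e^{-\beta u}$ be a distribution on $\mathbb R^d$ whose potential $u$ need not be differentiable. Given a measurable selection $h\in\partial u$ and independent standard Gaussian vectors $\xi_n$, the subgradient unadjusted Langevin algorithm is

$$\textbf{(SG-ULA)}\qquad \theta_{n+1}=\theta_n-\lambda h(\theta_n)+\sqrt{2\lambda/\beta}\;\xi_{n+1}.\tag{1}$$

Johnston, Lytras, Makras and Sabanis [1] consider potentials that are semi-convex, strongly convex at infinity, and have subgradients of linear growth. For $p\in\{1,2\}$ and $\lambda<\lambda_0$ they obtain

$$W_p(\mathcal L(\theta_n),\pi_\beta)\le Ce^{-c\lambda n}\Delta_0+\mathcal O(d)\,\lambda^{1/(4p)}.\tag{2}$$

Here $\Delta_0$ measures the initial error, and $c$, $C$, $\lambda_0$ do not depend on $d$.

The geometric term in (2) is inherited from the Langevin diffusion. When the gradient is Lipschitz, more is true: the chain converges to its own invariant law $\pi^\lambda$ at a dimension-free rate. This stronger property is what justifies a short burn-in, followed by averaging along one trajectory at a fixed stepsize. It is a natural improvement to seek in (2).

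*Does the algorithm itself still mix at a dimension-free rate when smoothness is replaced by semi-convexity?*

It does not, even if $u$ is strongly convex. The discretization can create metastable regions that the diffusion does not have. This raises a second question.

*How slowly can SG-ULA mix under the assumptions of [1]?*

We prove upper and lower bounds whose exponents agree up to a constant factor.

### 1.1 Related Literature

#### 1.1.1 Results for Lipschitz gradients

Dimension-free contraction of the discrete chain is known under strong convexity [5] and under convexity at infinity [6]. For smooth convex potentials on bounded domains, the mixing time was determined in [7].

#### 1.1.2 Results for non-smooth potentials

Most results bound the distance to $\pi_\beta$, see [8, 1]. The $W_2$ rate in (2) was recently improved to $\lambda^{1/4}$ in [2], for a tamed scheme.

Two works on the chain itself are closest to ours. Fruehwirth and Habring [3] prove geometric ergodicity under strong convexity and linear growth. Their drift and minorization argument does not determine the true size of the rate. Bravo, Flores-Mella and Guzmán [4] prove dimension-free mixing of the projected chain for convex $G$-Lipschitz potentials, for stepsizes up to about $G^{-2}$. Their divergence bound contains a term of order $\beta\lambda G^2\log n$, which they obtain by optimizing over a class of coupling arguments.

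#### 1.1.3 Negative results

The algorithm can be transient when the gradient grows superlinearly [9]. It can mix exponentially slowly when the potential has a barrier, see for instance [10]. Our examples have neither feature. Without noise, two subgradient trajectories of a convex function can separate by $\lambda G\sqrt n$ in $n$ steps [11]. From [11, 12] we borrow the idea of steering the subgradient method by small perturbations inside a maximum.

| Work | Potential | Stepsize | Mixing of the chain |
|---|---|---|---|
| [5, 6] | Lipschitz gradient, strongly convex (at infinity) | dimension-free | dimension-free rate |
| [3] | strongly convex, linear growth | small | geometric |
| [4] | convex, $G$-Lipschitz, projected | up to about $G^{-2}$ | dimension-free |
| This work | assumptions of [1] | $d^{-1}\log^6d\lesssim\lambda<\lambda_0$ | $\exp\Theta(\lambda d\log(2/\lambda))$ steps |

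### 1.2 Summary of contributions and comparison with literature

- We bound the mixing time for the whole class of [1], including its non-convex members (Theorem 1).
- We construct strongly convex potentials that attain this bound up to a constant in the exponent (Theorems 2 and 3). In particular, the rate in [3] must be exponentially small in $d$ at a fixed stepsize.
- We show that the term $\beta\lambda G^2\log n$ is attained by a convex function, so no other proof technique can remove it (Corollary 3).

These results do not contradict (2). The metastable regions lie closer to each other than the discretization error allowed there.

### 1.3 Notation

We write $P$ for the transition kernel of (1), $\|\cdot\|_{TV}\in[0,1]$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $a_+=\max\{a,0\}$. Positive constants $c,C$ may change from line to line.

## 2. The Setting

### 2.1 Assumptions

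We keep the hypotheses of [1] and their numbering.

**A1.** $|h(x)|\le m+L|x|$ for all $x$.

**A2.** $\langle h(x)-h(y),x-y\rangle\ge\mu|x-y|^2$ whenever $|x-y|\ge R$.

**A3.** $\mathbb E|\theta_0|^2<\infty$.

**A4.** $u+\frac K2|\cdot|^2$ is convex, so that $\langle h(x)-h(y),x-y\rangle\ge-K|x-y|^2$ for all $x,y$.

The admissible stepsizes are $\lambda<\lambda_0=\min\{\mu/(2L^2),1\}$. Note that A1 and A2 force $\mu\le L$.

### 2.2 Mixing times and traps

Theorem 1 provides a unique invariant law $\pi^\lambda$. We measure mixing from starting points of typical norm:

$$t_{\rm mix}=\min\Big\{n:\ \sup_{|x|^2\le d/(\beta\mu)}\|\delta_xP^n-\pi^\lambda\|_{TV}\le\tfrac14\Big\}.$$

**Definition 1.** A closed set $S$ is a *trap* of depth $E$ and separation $\Delta>0$ if the following hold.

1. There is an orthogonal map $\iota$ with $u\circ\iota=u$ and $\operatorname{dist}(S,\iota S)\ge\Delta$.
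2. There is a point $x_0\in S$, at which $u$ is differentiable, such that the chain started at $x_0$ satisfies
$$\mathbb P(\theta_k\notin S\text{ for some }k\le n)\le ne^{-E}\qquad\text{for all }n\ge1.$$

Every $\theta_k$ with $k\ge1$ has a density, so this notion does not depend on the selection $h$.

**Lemma 1.** Let A1, A2 and A4 hold, let $\lambda<\lambda_0$, and let $S$ be a trap. Then $\pi_\beta(S)\le\frac12$ and $\pi^\lambda(S)\le\frac12$. Moreover, for all $n<e^E/4$,
$$\|\delta_{x_0}P^n-\pi^\lambda\|_{TV}>\tfrac14,\qquad W_1(\delta_{x_0}P^n,\pi^\lambda)\ge\Delta/4 .$$

*Proof.* See Appendix C. ∎

## 3. Main Results

### 3.1 Upper and lower bounds

In Theorem 1 and Corollaries 1 and 2, the constants depend only on $m,L,\mu,K,R,\beta$. In the other statements they are universal. All proofs are in Appendix C.

**Theorem 1.** Let A1–A4 hold and $\lambda<\lambda_0$. Then SG-ULA has a unique invariant law $\pi^\lambda$, and
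$$\|\mathcal L(\theta_n)-\pi^\lambda\|_{TV}\le C\Big(1+\frac{\mathbb E|\theta_0|^2}{d}\Big)e^{-n/N},\qquad N=\frac{C\log(2d)}{\lambda}\Big(\frac2\lambda\Big)^{C\lambda d}.$$

The last factor of $N$ is absent for Lipschitz gradients. To show that it is needed here, we begin with a large Lipschitz term in low dimension.

**Theorem 2.** Let $\mu,\beta,G,\lambda>0$ satisfy $\lambda\mu\le\frac18$ and $\Lambda:=\beta\lambda G^2\ge C$. There are a dimension $D\le\min\{\Lambda,\log_2\frac1{\lambda\mu}\}$ and a convex $G$-Lipschitz function $f$ on $\mathbb R^D$, with $f(0)=0$, such that $u=\frac\mu2|\cdot|^2+f$ has a trap $S\subset\{|x|\le G/\mu\}$ of separation $\lambda G/24$ and depth
$$c\,\Lambda\,\min\Big\{\log\frac1{\lambda\mu},\ \Lambda^{1/6}\Big\}.$$

In high dimension, linear growth alone supplies subgradients of size $\sqrt d$.

**Theorem 3.** Let $\mu,\beta,\lambda>0$ satisfy $\lambda\mu\le\frac18$ and $\lambda\mu d\ge C$. There is a $\mu$-strongly convex potential on $\mathbb R^d$ with $|h(x)|\le2\mu|x|$ that has a trap with $|x_0|^2\le d/(\beta\mu)$, separation $c\lambda\sqrt{\mu d/\beta}$, and depth
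$$c\,\lambda\mu d\,\min\Big\{\log\frac1{\lambda\mu},\ (\lambda\mu d)^{1/6}\Big\}.$$

This potential satisfies A1, A2 and A4 with $L=2\mu$ and with every choice of $m,K,R$. Its Langevin diffusion contracts $W_2$ at rate $\mu$.

Now fix $m,L,\mu,K,R,\beta$ with $L\ge2\mu$. Let $T(d,\lambda)$ be the supremum of $t_{\rm mix}$ over all potentials on $\mathbb R^d$ that satisfy A1, A2 and A4.

**Corollary 1.** If $Cd^{-1}\log^6(2d)\le\lambda<\lambda_0$, then
$$c\,\lambda d\log(2/\lambda)\ \le\ \log T(d,\lambda)\ \le\ C\,\lambda d\log(2/\lambda).$$

**Corollary 2.** For each $a>0$ and all large $d$,
$$T(d,a/d)\le d^{\,C(1+a)},\qquad T\big(d,(\log d)/d\big)\ge\exp\big(c\log^{7/6}d\big).$$

The authors of [1] propose Rényi divergence estimates, with a view to differential privacy, as a further direction. The next result limits how well the last iterate can hide its starting point. Its lower bound applies to every Rényi order at least one. Its upper bound is of the form found in [4].

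**Corollary 3.** Let $n\ge C$ and $\Lambda=\beta\lambda G^2\ge C\log^6n$. Then
$$c\,\Lambda\log n\ \le\ \sup\ \mathrm{KL}(\delta_yP^n\,\|\,\delta_xP^n)\ \le\ \Lambda\big(\tfrac54+\log n\big).$$
The supremum is over all dimensions, all convex $G$-Lipschitz $u$, and all $x,y$ with $|x-y|\le\lambda G\sqrt n$.

### 3.2 Overview of proof techniques

Without smoothness, one step can increase the squared distance between two trajectories by about $\lambda^2d$, however close they are. Cancelling such an increase through the noise, when $k$ steps remain, costs about $\lambda d/k$ in relative entropy. Summing over $k\le1/\lambda$ gives the exponent in Theorem 1.

The lower bound has to force this cost at logarithmically many scales.

- One bit is stored in the signs of $J\asymp\log(1/\lambda)$ coordinates, called *registers*. Their ranges grow geometrically.
- A group of auxiliary coordinates, the *pointer*, overshoots at every step and so alternates between two kinds of step. A *read* selects a register and barely moves the registers. A *write* pushes the selected register towards the majority sign.
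- Only one register is pushed at a time. Sharing the writes equally would give each register a barrier of order $\Lambda/J$, for a total of $\Lambda$. We instead give priority to the damaged register of smallest range.
- Under this rule the full barrier is available at every scale, for a total of $\Lambda J$. The reason is inequality (14), whose constant does not depend on $J$.

## 4. Examples

After rescaling, SG-ULA for a quadratic plus a convex function $g$ takes the form
$$Z_{t+1}=(1-\eta)Z_t-\nabla g(Z_t)+\varepsilon\xi_{t+1}.\tag{3}$$
We will take $\eta=\lambda\mu$ and $\varepsilon^2=72/\Lambda$.

### 4.1 A two-dimensional example

Let $g(z)=\max\{|z_1|,|z_2|\}$, let $\iota$ exchange the two coordinates, and set
$$S_0=\{|z_1|\ge\tfrac38,\ |z_2|\le\tfrac18,\ |z|\le1\}.$$
Then $\operatorname{dist}(S_0,\iota S_0)\ge\frac14$.

**Proposition 1.** Let $0<\eta\le\frac18$ and $Z_0=(1/(2-\eta),0)$. The chain (3) leaves $S_0$ within $n$ steps with probability at most $4n\exp(-\eta/(128\varepsilon^2))$.

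*Proof.* Let $N_0=0$ and $N_{t+1}=(1-\eta)N_t+\varepsilon\xi_{t+1}$. As long as $\|N_t\|_\infty\le\frac18$, induction gives $Z_t=(-1)^tZ_0+N_t\in S_0$ and $\nabla g(Z_t)=((-1)^t,0)$. Each coordinate of $N_t$ is a centred Gaussian of variance at most $\varepsilon^2/\eta$. A union bound finishes the proof. ∎

This gives depth of order $\eta\Lambda$. That is enough when $\eta$ is bounded below, but it falls short by a factor $\eta^{-1}\log(1/\eta)$ in general.

### 4.2 A multiscale example

Let $J$ be a large integer and $I=\{1,\dots,J\}\times\{-1,1\}$. The state is $z=(x,y)\in\mathbb R^J\times\mathbb R^I$, where $x$ holds the registers and $y$ is the pointer. Put
$$\ell_j=2^{J+j},\qquad s_j=x_j/\ell_j,\qquad Q=\{x:\ |s_j|\le2\text{ for all }j\},\qquad\alpha=\tfrac1{400},\qquad\delta=J^{-9/4}.$$
Let $H(r)=r^2/2$ for $0\le r\le3$ and $H(r)=3r-\frac92$ for $r\ge3$. For $i=(j,\sigma)\in I$ define a score
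$$\psi_i(x)=-j-5J(\sigma s_j-1)_++\sigma\sum_ks_k+5J\sum_k(|s_k|-1)_+ ,$$
together with a read piece and a write piece,
$$g_i^{\rm r}(z)=H(|y|)-y_i+\delta\psi_i(x),\qquad g_i^{\rm w}(z)=y_i-\tfrac25-\alpha\sigma s_j .$$
The example is
$$g(z)=H(\operatorname{dist}(x,Q))+\max_{i\in I}\max\{g_i^{\rm r}(z),\,g_i^{\rm w}(z)\}.\tag{4}$$

Each $\psi_i$ is convex, because $(|s|-1)_+-(\sigma s-1)_+=(-\sigma s-1)_+$. Hence $g$ is convex. Each $\psi_i$ is also $(5J+1)$-Lipschitz in every $s_k$. So for large $J$ every piece is $2^{-J}$-Lipschitz in $x$ and $4$-Lipschitz in $y$, and $g$ is $6$-Lipschitz.

The function $g$ is invariant under the map $\iota$ that replaces $x$ by $-x$ and exchanges $y_{j,1}$ with $y_{j,-1}$. The set
$$S_0=\Big\{z:\ \sum_js_j\ge J/2,\ |z|\le2^{3J}\Big\}$$
satisfies $\operatorname{dist}(S_0,\iota S_0)\ge1$. Let $z_0$ be the point with $y=0$ and all $s_j=\frac32$. The maximum in (4) is attained there only by $g^{\rm r}_{(1,1)}$, and $g$ is differentiable at $z_0$.

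**Proposition 2.** There is a universal $J_0$ with the following property. If $J\ge J_0$, $0\le\eta\le2^{-5J}$ and $0<\varepsilon\le J^{-3}$, then the chain (3) started at $z_0$ leaves $S_0$ within $n$ steps with probability at most
$$n\exp\Big(-\frac{J}{60000\,\varepsilon^2}\Big).$$

*Proof.* See Appendix B. ∎

## 5. Conclusion and discussion

Semi-convexity controls the distance from SG-ULA to its target, as [1] shows. However, (2) cannot be upgraded to dimension-free convergence of the chain, in total variation or in Wasserstein distance. Worst-case polynomial mixing ends between $\lambda=1/d$ and $\lambda=(\log d)/d$.

This identifies something that proximal steps gain in return for their cost. The proximal map of $\lambda u$ is $(1+\lambda\mu)^{-1}$-Lipschitz when $u$ is $\mu$-strongly convex. The proximal chain therefore contracts at a dimension-free rate on every potential of Theorems 2 and 3.

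Two questions remain open. Our bounds do not match in the window $1\ll\lambda d\ll\log^6d$. We have also made no attempt to find the best constant in the exponent, and the constant $c$ given by our proof is very small.

## Appendix A. Preliminary estimates

Assume A1, A2, A4 and $\lambda<\lambda_0$, and write $\Phi(x)=x-\lambda h(x)$. By A2 and A4,
$$\langle h(x)-h(y),x-y\rangle\ge\mu|x-y|^2-(K+\mu)R^2\qquad\text{for all }x,y.$$
Set $\Gamma(y)=8\lambda^2(m+L|y|)^2$. Since $2\lambda L^2\le\mu$, A1 gives $\lambda^2|h(x)-h(y)|^2\le\lambda\mu|x-y|^2+\Gamma(y)$. Therefore
$$|\Phi(x)-\Phi(y)|^2\le(1-\lambda\mu)|x-y|^2+2\lambda(K+\mu)R^2+\Gamma(y),\tag{5}$$
$$|\Phi(x)-\Phi(y)|^2\le\big(1+\lambda(2K+\mu)\big)|x-y|^2+\Gamma(y).\tag{6}$$
Similarly, $|\Phi(x)|^2\le(1-\lambda\mu)|x|^2+2\lambda m|x|+C\lambda\le(1-\lambda\mu/2)|x|^2+C\lambda$. So there is a constant $C_1$ such that the chain started at $x$ satisfies
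$$\mathbb E|\theta_n|^2\le e^{-\lambda\mu n/2}|x|^2+C_1d.\tag{7}$$

The next lemma adapts the shifting argument of [13, 7, 4] to linear growth.

**Lemma 2.** Let $n_1=\lceil2\log(2d)/(\lambda\mu)\rceil$, $n_2=\lceil1/\lambda\rceil$ and $n_0=n_1+n_2$. If $|x|^2+|y|^2\le8C_1d$, then
$$\mathrm{KL}(\delta_yP^{n_0}\,\|\,\delta_xP^{n_0})\le C\big(1+\lambda d\log(2/\lambda)\big).$$

*Proof.* Run chains $X$ and $Y$ from $x$ and $y$ with the same noise for $n_1$ steps, and then reset the time index to $0$. By (7), $\mathbb E\Gamma(Y_k)\le C\lambda^2d$ at all times. By (5), $\mathbb E|X_0-Y_0|^2\le C(1+\lambda d)$.

For $0\le k<n_2$, let $Y$ continue to follow (1), and put
$$a_k=\frac{\Phi(Y_k)-\Phi(X_k)}{n_2-k},\qquad X_{k+1}=\Phi(X_k)+a_k+\sqrt{2\lambda/\beta}\,\xi_{k+1}.$$
With $a_{-1}=(Y_0-X_0)/n_2$, we have $Y_k-X_k=(n_2-k)a_{k-1}$. In particular $X_{n_2}=Y_{n_2}$. By (6),
$$|a_k|^2\le(1+C\lambda)|a_{k-1}|^2+\frac{\Gamma(Y_k)}{(n_2-k)^2}.$$
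Iterating and summing gives
$$\sum_{k=0}^{n_2-1}\mathbb E|a_k|^2\le(1+C\lambda)^{n_2}\bigg(\frac{\mathbb E|X_0-Y_0|^2}{n_2}+\sum_{k=0}^{n_2-1}\frac{\mathbb E\Gamma(Y_k)}{n_2-k}\bigg).\tag{8}$$
The right side is at most $C\lambda(1+\lambda d\log(2/\lambda))$.

The process $X$ is algorithm (1), started at $x$, with the predictable shifts $\sqrt{\beta/(2\lambda)}\,a_k$ added to its noise. By the chain rule, the shifted noise has relative entropy $\frac\beta{4\lambda}\sum_k\mathbb E|a_k|^2$ with respect to the unshifted noise. The data processing inequality completes the proof. ∎

## Appendix B. Estimates for the multiscale example

We work under the hypotheses of Proposition 2. The notation $o(\cdot)$ refers to $J\to\infty$ and is uniform in $\eta$, $\varepsilon$ and the states considered. All claims are for $J\ge J_0$.

Almost surely, $g$ is differentiable at every iterate $Z_t=(x_t,y_t)$. The gradient of the maximum in (4) is then the gradient of any piece that attains it. We call the step a *read of $i$* or a *write of $i$* accordingly. Let $e_i$ be the basis vectors of $\mathbb R^I$, and let $\zeta_{t+1}$ be the pointer component of $\varepsilon\xi_{t+1}-\eta Z_t$.

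- A read of $i$ gives $y_{t+1}=(1-3/|y_t|)_+\,y_t+e_i+\zeta_{t+1}$. The read piece moves register $k$ by at most $\delta(5J+1)/\ell_k$.
- A write of $i=(j,\sigma)$ gives $y_{t+1}=y_t-e_i+\zeta_{t+1}$. The write piece moves register $j$ by $\alpha\sigma/\ell_j$.

In both cases the first term of (4), which we call the *wall*, moves $x_t$ towards its projection on $Q$ by the distance $\min\{3,\operatorname{dist}(x_t,Q)\}$.

**Lemma 3.** Suppose that $|s_j|\le3$ for all $j$.

(a) If $g_i^{\rm w}$ attains the maximum in (4), then $|y-e_i|\le0.47$.

(b) If $|y-e_i|\le\delta$, then $g_i^{\rm w}$ is the only piece that attains it.

*Proof.* For every $k\in I$ we have $\delta|\psi_k|=O(\delta J^2)=o(1)$.

(a) Some $k\in I$ has $y_k\le|y|/\sqrt{2J}$. From $g_i^{\rm w}\ge g_k^{\rm r}$ we get
$$y_i\ge H(|y|)-|y|/\sqrt{2J}+\tfrac25-3\alpha-o(1).$$
Since $H(r)\ge3r/2$ for $r\ge3$, this forces $|y|\le3$. Hence
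$$|y-e_i|^2=2H(|y|)-2y_i+1\le\tfrac15+6\alpha+o(1)<0.47^2.$$

(b) Here $g_i^{\rm w}\ge\frac35-3\alpha-\delta>0.59$. The other write pieces are negative, and every read piece is at most $\frac12+o(1)$. ∎

Divide time into blocks of $B=100J$ steps. Call a block *moderate* if $\varepsilon^2\sum|\xi_t|^2\le J$, where the sum is over its steps. Call it *quiet* if $\varepsilon|\xi_t|\le\delta/10$ at each of its steps. Quiet blocks are moderate. Since $\mathbb Ee^{|\xi_t|^2/4}=2^{3J/2}$ and $\delta^2/\varepsilon^2\ge J^{3/2}$, Markov's inequality gives
$$\mathbb P(\text{not moderate})\le e^{-J/(5\varepsilon^2)},\qquad\mathbb P(\text{not quiet})\le e^{-\delta^2/(450\varepsilon^2)}.\tag{9}$$

In Lemmas 4 and 5, time $0$ is the start of a block. Put $\rho(z)=\max\{|y|,\operatorname{dist}(x,Q)\}$.

**Lemma 4.** Suppose that $\rho(Z_0)\le20J$ and the block is moderate. Then $\rho(Z_B)\le20J$, and for all $t\le B$,
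$$\max_j|s_j(t)|\le3,\qquad|Z_t|\le2^{3J},\qquad\sum_j|s_j(t)-s_j(0)|\le4B2^{-J}.\tag{10}$$

*Proof.* If $\rho(Z_t)\le40J$, then the first two bounds in (10) hold, and $\eta|Z_t|\le2^{-2J}$. The description of a step and Lemma 3(a) then give
$$\rho(Z_{t+1})\le\max\{\rho(Z_t)-2,1\}+\varepsilon|\xi_{t+1}|+2^{-2J}.$$
In a moderate block, $\varepsilon\sum|\xi_t|\le\sqrt{BJ}=10J$. By induction,
$$\rho(Z_t)\le\max\{20J-2t,1\}+11J\qquad\text{for all }t\le B.$$
This proves all claims but the last. For the last, note that $|x_t-x_0|\le B(3+2^{-J}+2^{-2J})+10J\le4B$ and $\sum_j\ell_j^{-1}\le2^{-J}$. ∎

We measure the damage to the stored bit by
$$V(x)=\sum_j\phi(s_j),\qquad\phi(r)=\int_r^\infty q(r')\,dr',\qquad q(r)=4^{-5J(r-1)_+}.$$
The function $\phi$ is positive, decreasing and $1$-Lipschitz. Also $\log q$ is $7J$-Lipschitz, so $0\le\phi''\le7Jq$ almost everywhere. Since $\phi(r)\ge1-r$, and by direct integration,
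$$\sum_js_j\ge J-V(x),\qquad\phi(r)\le\frac{q(r)}{6J}\quad\text{for }r\ge1.\tag{11}$$
By (10), each $q(s_j)$ changes by a factor $1+o(1)$ during a moderate block.

Define, at the start of the block,
$$w_j=\frac{q(s_j(0))}{\ell_j},\qquad M=\max_j\frac{w_j}{\ell_j}.$$
Thus $\nabla V(x_0)=-w$, and $\alpha M$ is the first-order decrease of $V$ under the best single write. Let $\nu$ be the register component of $\varepsilon\sum_{t=1}^B\xi_t$.

**Lemma 5.** Suppose that $\rho(Z_0)\le20J$, $V(x_0)\le J/4$ and $\min_js_j(0)\le1$. Then $M\ge2^{-4J}$, and if the block is quiet,
$$V(x_B)\le V(x_0)-\frac{\alpha BM}{10}-\langle w,\nu\rangle.\tag{12}$$

*Proof.* Choose $j_*$ with $s_{j_*}(0)\le1$. Then $M\ge\ell_{j_*}^{-2}\ge2^{-4J}$. In a quiet block we have $|\zeta_t|\le\delta/8$.

*Step 1: the pointer settles.* While $|y_t|>3$, the step is a read by Lemma 3(a), and $|y_t|$ drops by at least $2-\delta/8$. So the first time $t$ with $|y_t|\le3$ is at most $11J$. If the step at that time is a write, then $|y_{t+1}|\le0.48$. This point is at distance at least $0.52$ from every $e_k$, so the next step is a read.

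A read of $i$ from $|y|\le3$ gives $|y-e_i|\le\delta/8$. By Lemma 3(b) it is followed by a write of the same $i$. That write gives $|y|\le\delta/4$ and is followed by a read. From then on, reads and writes alternate.

Call a write *accurate* if it follows a read made from $|y|\le\delta/4$. The block contains at least $B/3$ accurate writes and at most two other writes.

*Step 2: accurate writes choose well.* If $i=(j,\sigma)$ is read from $|y|\le\delta/4$, then $\psi_i\ge\max_k\psi_k-\frac12$. By (10) and (11), $\sum_ks_k\ge2J/3$ throughout the block. Hence, for every $j'$,
$$\psi_{(j_*,1)}-\psi_{(j',-1)}\ge-J-o(1)+1+2\sum_ks_k\ge J/3.$$
It follows that $\sigma=1$.

Up to terms that do not depend on $j$, the score $\psi_{(j,1)}$ equals $\log_4(q(s_j)\ell_j^{-2})$. So the selected $j$ maximizes the current value of $q(s_j)\ell_j^{-2}$ up to a factor $2$. Consequently $w_j/\ell_j\ge M/3$.

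*Step 3: the first-order gain.* Write $x_B-x_0=b+\nu+b'$. Here $b'$ is the total displacement due to the wall, and $b$ is the displacement due to the read pieces, the write pieces and the terms $-\eta x_t$. The contributions to $\langle w,b\rangle$ are as follows.

- Each accurate write contributes at least $\alpha M/3$.
- Each other write contributes at least $-\alpha M$.
- Each read contributes at least $-\delta(5J+1)JM=-o(M)$.
- Each term $-\eta x_t$ contributes at least $-3\eta\sum_jw_j\ell_j\ge-3J2^{-5J}=-o(M)$.

Therefore
$$\langle w,b\rangle\ge\big(\alpha/9-o(1)\big)BM.\tag{13}$$

*Step 4: the remaining terms.* If $s_j(0)<\frac32$, then $s_j<2$ throughout the block, so $b'_j\ge0$. Since $\phi$ is decreasing, omitting $b_j'$ can only increase the $j$-th term of $V$. The registers with $s_j(0)\ge\frac32$ contribute at most $2^{-5J}=o(M)$ to $V(x_B)$ in total, by (11). Hence
$$V(x_B)\le V(x_0+b+\nu)+o(M).$$
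Finally, $|b+\nu|\le B\delta$, so Taylor's formula gives
$$V(x_0+b+\nu)\le V(x_0)-\langle w,b+\nu\rangle+4J\sum_j\frac{w_j}{\ell_j}(b_j+\nu_j)^2.$$
The last term is at most $4JMB^2\delta^2=o(BM)$. Together with (13), this proves (12). ∎

**Proof of Proposition 2.** Since $q\le1$, we have $w_j\le\min\{\ell_j^{-1},M\ell_j\}$. Splitting the sum of squares into two geometric series gives
$$|w|^2\le\sum_{j:\ \ell_j^2\ge1/M}\ell_j^{-2}+\sum_{j:\ \ell_j^2<1/M}M^2\ell_j^2\le\tfrac43M+\tfrac43M\le3M.\tag{14}$$

Set $\kappa=\alpha/(30\varepsilon^2)$. We claim that whenever $\rho(Z_0)\le20J$ and $V(x_0)\le J/4$,
$$\mathbb E\big[e^{\kappa V(x_B)};\ \text{moderate}\big]\le e^{\kappa V(x_0)}+e^\kappa.\tag{15}$$

If all $s_j(0)>1$, then $V(x_0)\le\frac16$ by (11). So $V(x_B)\le1$ in a moderate block, and (15) holds.

Otherwise Lemma 5 applies. By (14), $\langle w,\nu\rangle$ is a centred Gaussian of variance at most $3\varepsilon^2BM$. Hence
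$$\mathbb E\big[e^{\kappa(V(x_B)-V(x_0))};\ \text{quiet}\big]\le\exp\Big(-\frac{\kappa\alpha BM}{10}+\frac32\kappa^2\varepsilon^2BM\Big)=e^{-\kappa\alpha BM/20}\le1-2^{-4J-1}.$$
By (9) and (10), the event that the block is moderate but not quiet contributes at most
$$\exp\Big(4\kappa B2^{-J}-\frac{\delta^2}{450\varepsilon^2}\Big)\le e^{-J^{3/2}/500}\le2^{-4J-1}.$$
Adding the two contributions proves (15).

Now start from $z_0$, where $\rho=0$ and $V\le1$. Let $\tau=\min\{k:V(x_{kB})>J/4\}$, and let $\mathcal M_k$ be the event that the first $k$ blocks are moderate. On $\mathcal M_k$, Lemma 4 gives $\rho(Z_{kB})\le20J$. By (15) and the Markov property,
$$\mathbb E\big[e^{\kappa V(x_{(n\wedge\tau)B})};\ \mathcal M_n\big]\le(n+1)e^\kappa.$$
Together with (9), this yields
$$\mathbb P\big(\{\tau\le n\}\cup\mathcal M_n^c\big)\le(n+1)e^{\kappa-\kappa J/4}+ne^{-J/(5\varepsilon^2)}\le ne^{-\kappa J/5}.$$
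Outside this event, (10) and (11) give $Z_t\in S_0$ for all $t\le nB$. Since $\kappa/5=1/(60000\,\varepsilon^2)$, the proof is complete. ∎

## Appendix C. Proofs of Sections 2 and 3

**Proof of Theorem 1.** We follow the proof of Harris' theorem in [14]. Let $U(x,y)=(|x|^2+|y|^2)/(2C_1d)$, and let $(X,Y)$ be a maximal coupling of $\delta_xP^{n_0}$ and $\delta_yP^{n_0}$. By (7), $\mathbb EU(X,Y)\le U(x,y)/2+1$.

Recall the Bretagnolle–Huber inequality $1-\|\nu_1-\nu_2\|_{TV}\ge\frac12e^{-\mathrm{KL}(\nu_1\|\nu_2)}$. Together with Lemma 2, it shows that if $U(x,y)\le4$, then
$$\mathbb P(X=Y)\ge p:=\tfrac12\exp\big(-C(1+\lambda d\log(2/\lambda))\big).$$
Set $F=\mathbf 1_{\{x\ne y\}}(1+pU/4)$. For $x\ne y$,
$$\mathbb EF(X,Y)\le\begin{cases}1-\frac34p+\frac18pU(x,y)&\text{if }U(x,y)\le4,\\[2pt] 1+\frac3{16}pU(x,y)&\text{if }U(x,y)>4.\end{cases}$$
In both cases the right side is at most $(1-p/8)F(x,y)$. Iterating,
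$$\|\delta_xP^n-\delta_yP^n\|_{TV}\le(1-p/8)^{\lfloor n/n_0\rfloor}\big(1+U(x,y)\big).$$

Integrate in $y$ against $\delta_xP^l$ and use (7). Uniformly in $l$,
$$\|\delta_xP^n-\delta_xP^{n+l}\|_{TV}\le C(1+|x|^2/d)(1-p/8)^{\lfloor n/n_0\rfloor}.$$
So $\delta_xP^n$ converges in total variation. The limit is invariant and does not depend on $x$, so it is the unique invariant law. Letting $l\to\infty$ and averaging over $x\sim\mathcal L(\theta_0)$ gives the theorem, with $N=8n_0/p$. ∎

**Proof of Lemma 1.** We have $h(\iota x)=\iota h(x)$ at every point of differentiability, and $\pi^\lambda$ has a density. So the image of $\pi^\lambda$ under $\iota$ is invariant, and it equals $\pi^\lambda$ by uniqueness. The law $\pi_\beta$ is also $\iota$-invariant. As $S$ and $\iota S$ are disjoint, both laws give $S$ mass at most $\frac12$.

For $n<e^E/4$ we have $\delta_{x_0}P^n(S)>\frac34$, which gives the total variation bound. By symmetry, $\delta_{\iota x_0}P^n(\iota S)>\frac34$. Hence $W_1(\delta_{x_0}P^n,\delta_{\iota x_0}P^n)\ge\Delta/2$. These two laws are equally far from $\pi^\lambda$, so the triangle inequality finishes the proof. ∎

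**Proof of Theorem 2.** For either function $g$ of Section 4, put $\gamma=G/6$ and
$$f(x)=\lambda\gamma^2\big(g(x/(\lambda\gamma))-g(0)\big).\tag{16}$$
Then $f$ is convex and $G$-Lipschitz. The process $Z_t=\theta_t/(\lambda\gamma)$ follows (3) with $\eta=\lambda\mu$ and $\varepsilon^2=72/\Lambda$. Let
$$J=\Big\lfloor\min\big\{\tfrac15\log_2(1/\eta),\ (\Lambda/72)^{1/6}\big\}\Big\rfloor.$$

If $J\ge J_0$, use (4), with $D=3J$. Proposition 2 gives depth $c\Lambda J$, as required.

If $J<J_0$, then $\eta>2^{-5J_0}$, because we may assume $\Lambda\ge72J_0^6$. Use the example of Section 4.1, with $D=2$. Since $\eta$ is bounded below by a universal constant, Proposition 1 gives depth $c\Lambda\log(1/\eta)$ once $\Lambda\ge C$.

In both cases $S_0\subset\{|z|\le1/\eta\}$ and $\operatorname{dist}(S_0,\iota S_0)\ge\frac14$. So $S=\lambda\gamma S_0$ has the stated size and separation. ∎

**Proof of Theorem 3.** Put $\eta=\lambda\mu$, $r=\sqrt{d/(\beta\mu)}$ and $G=\mu r/16$, so that $\Lambda=\eta d/256$. Theorem 2 provides a function $f$ on $\mathbb R^D$ with $D\le d/2$, and a trap $S\subset\{|z|\le r/16\}$ of some depth $E$ with starting point $z_*$. For $x=(z,v)\in\mathbb R^D\times\mathbb R^{d-D}$, define
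$$u(x)=\frac\mu2|x|^2+\Big(f(z)+G|v|-\frac{Gr}8\Big)_+.\tag{17}$$

The second term is convex and $\sqrt2G$-Lipschitz, and it vanishes for $|x|\le r/(8\sqrt2)$. Since $\sqrt2G=\mu r/(8\sqrt2)$, every subgradient of $u$ satisfies $|h(x)|\le2\mu|x|$. The potential $u$ is $\mu$-strongly convex and invariant under $(z,v)\mapsto(\iota z,v)$.

Start from $x_0=(z_*,v_0)$ with $|v_0|^2=r^2/2$, so that $|x_0|\le r$. Write $\theta_t=(z_t,v_t)$. Using the same noise and the same initial values, let $\tilde z_t$ be the chain of Theorem 2, and let $\tilde v_t$ be the chain (1) for the potential $\frac\mu2|v|^2$. The second term of (17) is $G$-Lipschitz in $v$, so
$$|v_t-\tilde v_t|\le\lambda G/\eta=r/16\qquad\text{for all }t.$$

The vector $\tilde v_t$ is Gaussian, with mean $(1-\eta)^tv_0$ and covariance
$$\frac{1-(1-\eta)^{2t}}{\beta\mu(1-\eta/2)}\,\mathrm{Id}\ \preceq\ \frac{2r^2}d\,\mathrm{Id}.$$
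Thus $\mathbb E|\tilde v_t|^2\ge r^2/2$. The Gaussian Poincaré inequality gives $\operatorname{Var}|\tilde v_t|\le2r^2/d$, and so $\mathbb E|\tilde v_t|\ge r/2$ for $d\ge8$. Gaussian concentration then gives
$$\mathbb P(|\tilde v_t|<5r/16)\le e^{-9d/1024}\le e^{-d/120}.$$

As long as $\tilde z_t\in S$ and $|\tilde v_t|\ge5r/16$, induction shows that $z_t=\tilde z_t$. Indeed, $|v_t|\ge r/4$, so the bracket in (17) is at least $Gr(-\frac1{16}+\frac14-\frac18)>0$. The $z$-component of the drift is then that of Theorem 2.

Hence $\theta_t$ leaves $S\times\mathbb R^{d-D}$ within $n$ steps with probability at most $n(e^{-E}+e^{-d/120})$. Taking $c\le1$ in Theorem 2, we have $E\le\Lambda\log(1/\eta)\le d/120$. So this probability is at most $ne^{-E/2}$ once $\eta d\ge C$. ∎

**Proof of Corollaries 1 and 2.** Theorem 1 gives
$$T(d,\lambda)\le C\lambda^{-1}\log(2d)\,(2/\lambda)^{C\lambda d}.$$
Since $L\ge2\mu$, every $\lambda<\lambda_0$ satisfies $\lambda\mu\le\frac18$, and $\log\frac1{\lambda\mu}$ is comparable to $\log\frac2\lambda$. For $\lambda d\ge C$, Theorem 3 and Lemma 1 give
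$$\log T(d,\lambda)\ge c\,\lambda d\,\min\{\log(2/\lambda),(\lambda d)^{1/6}\}.$$
In the range of Corollary 1, the minimum is comparable to $\log(2/\lambda)$, and $\log(\lambda^{-1}\log(2d))\le C\lambda d$. This proves Corollary 1. Corollary 2 follows by substituting $\lambda=a/d$ in the first bound and $\lambda=(\log d)/d$ in the second. ∎

**Proof of Corollary 3.** If $u$ is convex and $G$-Lipschitz, then $|\Phi(x)-\Phi(y)|^2\le|x-y|^2+4\lambda^2G^2$. Repeat the proof of Lemma 2 with $n_1=0$, $n_2=n$ and $\Gamma=4\lambda^2G^2$. The prefactor in (8) becomes $1$, and
$$\mathrm{KL}(\delta_yP^n\,\|\,\delta_xP^n)\le\frac{\beta|x-y|^2}{4\lambda n}+\Lambda(1+\log n).$$
This proves the upper bound.

For the lower bound, let $J=\lfloor\frac18\log_2n\rfloor$, and let $u=f$ be given by (4) and (16). Proposition 2 applies with $\eta=0$. Take $y=\lambda\gamma z_0$ and $x=\iota y$, so that $|x-y|\le2\lambda\gamma2^{3J}\le\lambda G\sqrt n$. With $S=\lambda\gamma S_0$, Proposition 2 and symmetry give
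$$\delta_yP^n(S)\ge1-p_n,\qquad\delta_xP^n(S)\le p_n,\qquad p_n=e^{-c\Lambda\log n}.$$
By data processing, the relative entropy is at least $(1-p_n)\log(1/p_n)-\log2$, which is at least $c\Lambda\log n$ after decreasing $c$. ∎
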